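# The coverage threshold of offline reinforcement learning with only realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which moment conditions on the data allow offline reinforcement learning when the value class $\mathcal F$ is only assumed to contain $Q^*$. The known polynomial guarantee needs a uniform bound $C$ on the *pushforward ratio* $W$, which compares the probability of a transition with the data weight of the state where it lands. Suppose instead that ordinary concentrability holds and that $\mathbb E[W^\alpha]\le C^\alpha$ over the logged transitions. We prove that the sample complexity is polynomial if and only if $\alpha>1$. With discount $\gamma$, horizon $H=1/(1-\gamma)$, accuracy $\varepsilon$ and failure probability $\delta$, the minimax rate for $\alpha>1$ is $C^{\alpha/(\alpha-1)}H^{5+1/\alpha}\log(|\mathcal F|/\delta)/\varepsilon^2$. For $\alpha=1$ it grows with the horizon as $H^{2C+O(1)}$. For $\alpha<1$ it is $\exp(\varepsilon^{-\theta+o(1)})$, where $\theta=\log\alpha/\log\gamma$.

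One algorithm attains all three rates without knowing $\alpha$ or $C$. It checks whether each candidate's Bellman errors average to zero on groups of states where that candidate disagrees with another. The hard instances have constant concentrability, so the threshold does not arise under Bellman completeness.

## 1 Introduction

Offline reinforcement learning asks for a good policy from a fixed log of transitions. In large state spaces the learner works with a class of candidate value functions. The most basic assumption on this class is *realizability*: it contains the optimal action-value function. The analogous assumption suffices in supervised learning. In reinforcement learning, the squared Bellman error of a candidate cannot in general be estimated from a single next state, and most guarantees also require *Bellman completeness*, meaning that the class is closed under Bellman updates.

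Whether completeness can be dropped depends on how the data cover the state space. Xie and Jiang (2021) proved that realizability suffices under *pushforward concentrability*, which requires the data to dominate the next-state distribution of every state-action pair. They single out this condition as a limitation of their result and discuss the obstacles to relaxing it. Foster et al. (2022) proved that it cannot be replaced by ordinary concentrability, which concerns only the distributions that policies can reach.

These results leave open how much of the stronger condition is needed. It is a maximum over all transitions, so a single rare transition can make it vacuous. Under completeness, the usual remedy is to replace such a maximum by a moment (Farahmand et al., 2010).

We determine exactly when this remedy works under realizability alone. Any moment of order above one is enough, and the first moment is not. We also find the rates above, at and below this threshold.

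### 1.1 Our results

Consider a discounted Markov decision process (MDP) with transition kernel $P$, rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. The learner sees $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$, and knows a finite class $\mathcal F\ni Q^*$. The pushforward ratio of a transition is

$$W=\frac{P(s'\mid s,a)}{\min_{a'}\mu(s',a')}.$$

The condition of Xie and Jiang implies that $W\le C$ always. We assume ordinary concentrability with constant $C$, together with $\mathbb E[W^\alpha]\le C^\alpha$. Let $n^*_\alpha$ be the number of samples needed in the worst case to find an $\varepsilon$-optimal policy with probability $1-\delta$.

**Theorem 1.1 (Informal).** *For every $\alpha>1$, up to factors depending only on $\alpha$,*

$$n^*_\alpha\asymp \frac{C^{\alpha/(\alpha-1)}\,H^{5+1/\alpha}\,\log(|\mathcal F|/\delta)}{\varepsilon^2}.$$

To our knowledge, no polynomial guarantee was known for any finite $\alpha$. In our normalization, the bound of Xie and Jiang under $W\le C$ is $\tilde O(C^2H^{12}\log(|\mathcal F|/\delta)/\varepsilon^4)$. Theorem 1.1 with $\alpha=2$ gives a smaller bound under a weaker assumption.

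The exponent of $C$ diverges as $\alpha$ decreases to one. At the endpoint, $C$ moves into the exponent of the horizon.

**Theorem 1.2 (Informal).** *For $\alpha=1$, the dependence on accuracy is still $\varepsilon^{-2}$ up to logarithms. However, for each sufficiently large fixed $C$, we have $n_1^*=H^{2C+O(1)}$ as $H\to\infty$. The $O(1)$ is bounded by an absolute constant in the limit.*

Below the threshold, the dependence on accuracy also ceases to be polynomial.

**Theorem 1.3 (Informal).** *Fix $\alpha<1$, the discount $\gamma$ and a sufficiently large $C$. As $\varepsilon\to0$,*

$$n^*_\alpha=\exp\big(\varepsilon^{-\theta+o(1)}\big),\qquad \theta=\frac{\log\alpha}{\log\gamma}.$$

The lower bounds in Theorems 1.2 and 1.3 hold with two actions, two candidate functions and concentrability at most $32$.

The location of the threshold has a simple explanation. Sending a region of data weight $m$ into a region of weight $m'$ contributes about $m/(m')^{\alpha}$ to $\mathbb E[W^\alpha]$. For $\alpha>1$, moving to ever smaller regions becomes too costly once their weight is about $C^{-\alpha/(\alpha-1)}$. For $\alpha=1$ the cost depends only on the ratio $m/m'$, and for $\alpha<1$ it falls as the regions shrink. In the last two cases, the evidence against a wrong candidate can be moved to a region that the data almost never visit.

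The upper bounds rest on a fixed-point argument for isotonic regression (Lemma A.3). It produces a weight function with two properties. The weight is monotone in a measure of the disagreement between two candidates, so the weighted Bellman error can be audited with threshold groups. It is also the occupancy density of an aggregated Markov chain, so its size is controlled by the moments of $W$.

### 1.2 Related work

Concentrability coefficients go back to Munos (2003). Together with completeness, they give polynomial sample complexity (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Completeness can be traded for a model of density ratios (Xie and Jiang, 2020; Zhan et al., 2022) or for a bound on its violation (Zanette, 2023). H. Liu et al. (2026) study $Q^*$-approximation under partial coverage.

The closest works are Xie and Jiang (2021), Foster et al. (2022) and Jia et al. (2024). From the first we take pairwise comparison of candidates and the observation that errors propagate through an aggregated process. From the second we take the device of hiding the reachable states among unreachable decoys. Jia et al. show that policy evaluation is governed by the concentrability of an aggregated process. They bound this quantity by the pushforward coefficient and show that it can be exponentially larger than ordinary concentrability. Our Lemma A.4 bounds aggregated occupancies in terms of moments of $W$. For policy evaluation, P. Liu et al. (2025) obtain an $n^{-1/2}$ rate under a different condition, on the singular values of matrices built from the candidates.

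Our audit is a test of group calibration. A conditional-mean predictor is calibrated on every group determined by its inputs (see L. T. Liu et al., 2019), and we use the Bellman version of this fact. The tests are bets in the sense of Ville (1939) and Waudby-Smith and Ramdas (2024). The variance calculation adapts the telescoping argument of Azar et al. (2013). We also use the averaging property of isotonic regression (Barlow et al., 1972) and the resolvent inequality of Carleman (1921), and we include short proofs of both.

## 2 Formal setup and results

An MDP has finite but arbitrarily large state and action sets $\mathcal S$ and $\mathcal A$, a kernel $P$, rewards $R:\mathcal S\times\mathcal A\to[0,1]$, an initial distribution $d_0$, and a discount $\gamma\in[1/2,1)$. We write $J(\pi)$ for the expected discounted return of a policy $\pi$, and $J^*,V^*,Q^*$ for the optimal return and value functions. A policy is *$\varepsilon$-optimal* if $J^*-J(\pi)\le\varepsilon$.

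The data are $n$ independent tuples with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot\mid s,a)$. We assume that $\mu$ has full support, and set

$$\underline\mu(s)=\min_a\mu(s,a),\qquad W=P(s'\mid s,a)/\underline\mu(s').$$

The learner is given a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H]$ with $Q^*\in\mathcal F$. It returns a stationary, possibly randomized, policy. Throughout,

$$0<\varepsilon\le H,\qquad 0<\delta\le 1/4,\qquad |\mathcal F|\ge2,\qquad L=\log(4|\mathcal F|/\delta).$$

**Assumption 1 (Concentrability).** For every possibly nonstationary policy $\pi$, time $t\ge0$ and pair $(s,a)$, we have $\Pr^\pi[s_t=s,a_t=a]\le C\mu(s,a)$. Equivalently, $\Pr^\pi[s_t=s]\le C\underline\mu(s)$ for all $\pi,t,s$.

**Assumption 2 (Moment of order $\alpha$).** For a tuple drawn as above, $\mathbb E[W^\alpha]\le C^\alpha$.

Assumption 1 forces $C\ge1$. The condition of Xie and Jiang implies both assumptions, for every $\alpha>0$.

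**Definition 1.** The *minimax sample complexity* $n^*_\alpha=n^*_\alpha(C,H,\varepsilon,\delta,|\mathcal F|)$ is the least $n$ for which some learner returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ on every instance that satisfies Assumptions 1 and 2 and has a class of the given size.

**Example 2.1.** Let $s'=\rho s+a+\mathcal N(0,1)$, where $a\in\{\pm1\}$ and $0<|\rho|<1$. The supremum of the transition density over $(s,a)$ is constant in $s'$, so no data distribution makes $W$ bounded. Now log states from $\mathcal N(0,v)$ with uniform actions. Then $\mathbb E[W^\alpha]$ is finite if the quadratic form $s^2/v+(1+\alpha)(s'-\rho s)^2-\alpha (s')^2/v$ is positive definite. For any $1<\alpha<\rho^{-2}$, this holds once $v$ is large. By the data-processing inequality, aggregating the states into finitely many cells does not increase the moment.

### 2.1 Upper bounds

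For $f\in\mathcal F$, let $V_f(s)=\max_af(s,a)$, fix a greedy policy $\pi_f$, and define the temporal-difference error

$$\xi_f=f(s,a)-r-\gamma V_f(s')\in[-H,H].$$

Set $\kappa=\varepsilon/(128H^3)$ and $\lambda_j=2^j\kappa$. Let $j_{\max}$ be the largest $j$ with $\lambda_j\le1/(2H)$.

For an ordered pair $f,g\in\mathcal F$, define the disagreement and the score

$$U(s)=\max\big\{V_f(s)-g(s,\pi_f(s)),\;V_g(s)-f(s,\pi_g(s))\big\},\qquad Z(s)=U(s)+4\kappa V_g(s)^2.$$

Put $(\bar a(s),\sigma(s))=(\pi_f(s),+1)$ if the first term attains the maximum, and $(\bar a(s),\sigma(s))=(\pi_g(s),-1)$ otherwise. For a threshold $z\in\mathbb R$ and an index $0\le j\le j_{\max}$, the *bet* against $f$ on one tuple is

$$X^{f,g,z,j}=\lambda_j\,\mathbf 1\{Z(s)\ge z,\ a=\bar a(s)\}\,\sigma(s)\,\xi_f\in[-\tfrac12,\tfrac12].$$

The algorithm computes

$$\operatorname{audit}(f)=\max_{g,z,j}\ \frac1{j+1}\sum_{i=1}^n\log\big(1+X_i^{f,g,z,j}\big),\qquad \hat f\in\arg\min_{f\in\mathcal F}\operatorname{audit}(f),$$

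and returns $\pi_{\hat f}$. It does not use $\alpha$, $C$, $\mu$ or $\delta$. Like the tournament of Xie and Jiang, it enumerates all pairs of candidates.

**Theorem 2.1 (Upper bounds).** *Under Assumptions 1 and 2, the policy $\pi_{\hat f}$ is $\varepsilon$-optimal with probability at least $1-\delta$ in each of the following cases.*

*(a) $\alpha>1$ and*
$$n\ge 2^{13}\Big(\frac{\alpha}{\alpha-1}\Big)^2\,\frac{C^{\alpha/(\alpha-1)}H^{5+1/\alpha}L}{\varepsilon^2}.$$

*(b) $\alpha=1$ and*
$$n\ge 2^{13}\,\frac{C\,H^{2C+4}L}{\varepsilon^2}\,\log_2^2\frac{128H^2}{\varepsilon}.$$

*(c) $0<\alpha<1$ and $n\ge \exp(\varepsilon^{-\theta+o(1)})\,L$. Here $\theta=\log\alpha/\log\gamma$, and the $o(1)$ is a function of $\alpha,C,\gamma,\varepsilon$ that tends to zero with $\varepsilon$.*

The proof is in Appendix A. It also gives the following two variants.

**Proposition 2.2.** *(i) Theorem 2.1(a) remains true if Assumption 1 is imposed only at $t=0$.*

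*(ii) Let $\alpha>0$. If Assumption 1 holds and $\mathbb E[W^\alpha\mid s,a]\le C^\alpha$ for every $(s,a)$, then $n\ge2^{11}C(128H^3/\varepsilon)^{1/\alpha}H^5L/\varepsilon^2$ samples suffice.*

Part (ii) identifies the source of the threshold. Averaging over the next state keeps the sample complexity polynomial at every order. The threshold appears when we also average over the starting pair.

### 2.2 Lower bounds

Our second result shows that each part of Theorem 2.1 has the right form. Below, $c>0$ is an absolute constant, while $c_\alpha>0$ and $C_\alpha<\infty$ depend only on $\alpha$.

**Theorem 2.3 (Lower bounds).**

*(a) If $\alpha>1$, $C\ge C_\alpha$, $H\ge\log\log C$ and $\varepsilon\le c_\alpha H$, then*
$$n^*_\alpha\ge c_\alpha\,\frac{C^{\alpha/(\alpha-1)}H^{5+1/\alpha}L}{\varepsilon^2}.$$

*(b) If $C\ge50$, $H\ge C^2$ and $\varepsilon\le cH$, then*
$$n^*_1\ge c\,\Big(\frac{H^2}{C^3}\Big)^{C-50}\,\frac{H^4L}{\varepsilon^2}.$$

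*(c) If $0<\alpha<1$, $C\ge C_\alpha$ and $\varepsilon\le cH$, then*
$$n^*_\alpha\ge c\,\exp\big((cH^2/\varepsilon)^{\theta}\big)\,L.$$

*These bounds hold on instances with two actions that satisfy Assumption 1 with constant $32$, even if the learner knows $\mu$, $R$ and $d_0$.*

The proof is in Appendix B. Taking $H=C^2$ in part (b) gives a lower bound of order at least $C^{C-50}$ at a fixed accuracy. The two theorems therefore imply the following dichotomy.

**Corollary 2.4.** *Fix $\alpha>0$. Then $n^*_\alpha$ is bounded by a polynomial in $C$, $H$, $1/\varepsilon$ and $L$ if and only if $\alpha>1$.*

**Conclusion.** Realizability does not require every transition to be covered. A moment of the pushforward ratio of any order above one suffices, while a bound on its mean does not. Like the main construction of Foster et al., our hard instances place data on states that no policy reaches. We do not determine the corresponding rates for complete trajectories of a behavior policy.

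## A Proof of Theorem 2.1

We first show that the selected candidate has small population error on every threshold group (Sections A.1 and A.2). We then build a mixture of threshold groups that controls its suboptimality (Section A.3) and bound the size of this mixture (Section A.4). Section A.5 combines the pieces.

### A.1 From the sample to the population

Call $f\in\mathcal F$ *quiet* if every bet $X=X^{f,Q^*,z,j}$ satisfies

$$\mathbb E[X-2X^2]\le 2(j+1)L/n.$$

This property does not depend on the sample.

**Lemma A.1.** *With probability at least $1-\delta$, the function $\hat f$ is quiet.*

*Proof.* First take $f=Q^*$. Fix $g$ and $j$, and condition on all the pairs $(s_i,a_i)$. By the Bellman equation, the factors $1+\lambda_j\mathbf 1\{a_i=\bar a(s_i)\}\sigma(s_i)\xi_{Q^*,i}$ are independent and positive, with mean one. Order them by decreasing $Z(s_i)$. Their partial products form a martingale, and each threshold $z$ selects one partial product.

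Ville's inequality says that a nonnegative martingale started at one reaches $e^x$ with probability at most $e^{-x}$. Hence

$$\Pr[\operatorname{audit}(Q^*)\ge L]\le|\mathcal F|\sum_{j\ge0}e^{-(j+1)L}\le\delta/2.$$

Now suppose $f$ is not quiet, and fix a bet $X$ that witnesses this. For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$, so $\mathbb E[(1+X)^{-1}]\le e^{-2(j+1)L/n}$. Markov's inequality gives

$$\Pr[\operatorname{audit}(f)\le L]\le\Pr\Big[\prod_i(1+X_i)^{-1}\ge e^{-(j+1)L}\Big]\le e^{-L}.$$

These probabilities sum to at most $\delta/4$. Outside all of the above events, $Q^*$ has a smaller audit value than every function that is not quiet. ∎

### A.2 Bellman errors on threshold groups

For the rest of Appendix A, fix a quiet $f$. Let $U,Z,\bar a,\sigma$ belong to the pair $(f,Q^*)$, and write $V=V^*$. The definitions give

$$U(s)=\sigma(s)(f-Q^*)(s,\bar a(s)),\qquad |V_f-V|\le U\le H. \tag{1}$$

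The two terms in the definition of $U$ sum to $[V(s)-Q^*(s,\pi_f(s))]+[V_f(s)-f(s,\pi_{Q^*}(s))]$, and both brackets are nonnegative. Therefore

$$0\le V(s)-Q^*(s,\bar a(s))\le V(s)-Q^*(s,\pi_f(s))\le2U(s). \tag{2}$$

Define a measure $m(s)=\mu(s,\bar a(s))$ on $\mathcal S$. Integrals, norms and inner products over states refer to $m$, and a *density* is a function $h\ge0$ with $\int h=1$. Write $(Ph)(s)=\sum_{s'}P(s'\mid s,\bar a(s))h(s')$. Finally, let

$$\beta=\frac{\gamma+8\kappa H}{1-24\kappa H},\qquad \Psi=(1-24\kappa H)(Z-\beta PZ).$$

Since $\kappa H^2\le1/128$, we have

$$\gamma\le\beta<1,\qquad (1-24\kappa H)(1-\beta)=\frac1H-32\kappa H\ge\frac3{4H}. \tag{3}$$

**Lemma A.2.** *For every set $A=\{Z\ge z\}$ and every integer $j\ge0$,*

$$\int_A\Psi\le8\kappa H\,m(A)+\frac{2L}{n\kappa}, \tag{4}$$

$$\int_A\Psi\le6\lambda_jH^2\,m(A)+\frac{2(j+1)L}{n\lambda_j}\,\mathbf 1\{j\le j_{\max}\}. \tag{5}$$

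*Proof.* Let $\mathbb E_s$ denote expectation given the pair $(s,\bar a(s))$. By (1),

$$\sigma(s)(\xi_f-\xi_{Q^*})=U(s)-\gamma\sigma(s)(V_f-V)(s').$$

Since $\mathbb E_s\xi_{Q^*}=0$, it follows that

$$\mathbb E_s[\sigma\xi_f]\ge U-\gamma PU,\qquad \mathbb E_s(\xi_f-\xi_{Q^*})^2\le2H(U+PU).$$

For $j\le j_{\max}$, quietness now gives

$$\int_A(U-\gamma PU)\le2\lambda_j\int_A\mathbb E_s\xi_f^2+\frac{2(j+1)L}{n\lambda_j}. \tag{6}$$

We have $\Psi\le Z-\gamma PZ\le U-\gamma PU+4\kappa H^2$ and $\xi_f^2\le H^2$. Together with (6), these prove (5) for $j\le j_{\max}$. For $j>j_{\max}$, use $U\le H\le2\lambda_jH^2$ in place of (6).

To prove (4), note that $r^2+2\gamma rV(s')\le2H$. Also, (2) gives $V(s)^2-Q^*(s,\bar a(s))^2\le4HU(s)$. Thus

$$\mathbb E_s\xi_{Q^*}^2=\mathbb E_s(r+\gamma V(s'))^2-Q^*(s,\bar a(s))^2\le\gamma P(V^2)-V^2+2H+4HU.$$

Using $\xi_f^2\le2\xi_{Q^*}^2+2(\xi_f-\xi_{Q^*})^2$, we obtain

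$$2\kappa\,\mathbb E_s\xi_f^2\le4\kappa\big(\gamma P(V^2)-V^2\big)+8\kappa H+24\kappa H\,U+8\kappa H\,PU.$$

Insert this into (6) with $j=0$, and use $U\le Z$:

$$\int_A(Z-\gamma PZ)\le\int_A\big(8\kappa H+24\kappa H\,Z+8\kappa H\,PZ\big)+\frac{2L}{n\kappa}.$$

Rearranging gives (4). ∎

### A.3 A monotone weight function

Let $\nu=(1-\gamma)\sum_t\gamma^t\Pr^{\pi_f}[s_t=\cdot]$ and $v=\nu/m$. Then $v$ is a density, and $v\le C$ by Assumption 1. Define

$$k(s,s')=\frac{P(s'\mid s,\bar a(s))}{m(s')},\qquad (P^*h)(s')=\sum_sm(s)h(s)k(s,s').$$

The operator $P^*$ is the adjoint of $P$, and it maps densities to densities. Since $m\ge\underline\mu$, Assumption 2 gives

$$\sum_{s,s'}m(s)m(s')k(s,s')^{1+\alpha}\le C^\alpha. \tag{7}$$

An *averaging operator* $\Pi$ replaces a function by its $m$-weighted mean on each cell of a partition of $\mathcal S$. It preserves integrals and constant upper and lower bounds, and it does not increase any $L^q$ norm with $q\ge1$.

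**Lemma A.3.** *There are an averaging operator $\Pi$ and a density $w$ such that:*

1. *$w$ is a nondecreasing function of $Z$;*
2. *$w=(1-\beta)\sum_{t\ge0}\beta^tw_t$, where $w_0=\Pi v$ and $w_{t+1}=\Pi P^*w_t$;*
3. *$J^*-J(\pi_f)\le4H^2\int w\Psi$.*

*Proof.* Let $\mathcal K$ be the closed convex cone of nondecreasing functions of $Z$. Let $\bar h$ denote the orthogonal projection of $h$ onto $\mathcal K$. The map $h\mapsto\bar h$ is continuous, and

$$\langle h-\bar h,\phi-\bar h\rangle\le0\quad\text{for all }\phi\in\mathcal K.$$

Taking $\phi=\bar h+Z$ gives $\langle h,Z\rangle\le\langle\bar h,Z\rangle$. Since $\mathcal S$ is finite, we may also take $\phi=\bar h\pm x\mathbf 1\{\bar h=u\}$ for any value $u$ and small $x>0$. This shows that $\bar h$ is obtained by averaging $h$ over the level sets of $\bar h$. In particular, the projection of a density is a density.

By Brouwer's theorem on the simplex of densities, some density $w$ equals the projection of $(1-\beta)v+\beta P^*w$. It satisfies part 1. If $\Pi$ averages over the level sets of $w$, then

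$$w=(1-\beta)\Pi v+\beta\,\Pi P^*w.$$

Iterating gives part 2, because $\Pi P^*$ does not increase $L^1$ norms.

The projection inequality gives $(1-\beta)\langle v,Z\rangle+\beta\langle w,PZ\rangle\le\langle w,Z\rangle$. By (3), this implies $\int w\Psi\ge\langle v,Z\rangle/(2H)$. On the other hand, telescoping the Bellman equation along $\pi_f$ and applying (2) gives

$$J^*-J(\pi_f)=H\sum_s\nu(s)\big[V(s)-Q^*(s,\pi_f(s))\big]\le2H\langle v,Z\rangle.$$

Part 3 follows. ∎

### A.4 The size of the weight function

The three regimes arise in the next lemma.

**Lemma A.4.** *The density $w$ of Lemma A.3 satisfies the following bounds.*

*(a) If $\alpha>1$, then $\int w^{1+\alpha}\le B^\alpha$ with $B=C^{\alpha/(\alpha-1)}$.*

*(b) If $\alpha=1$, then $\int w^2\le B$ with $B=eC\,H^{2C-2}$.*

*(c) If $\alpha<1$, then $\int(w-T)_+\le2\kappa$, where*
$$K=\Big\lceil\frac{\log(1/\kappa)}{\log(1/\beta)}\Big\rceil,\qquad \log T=(K+1)\,\alpha^{-K}\log\frac{CK}{\kappa}.$$

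*Proof of (a).* For a density $h$, let $\mathsf N(h)=(\int h^{1+\alpha})^{1/\alpha}$. Hölder's inequality in the variable $s$ and (7) give

$$\int(P^*h)^{1+\alpha}\le C^\alpha\Big(\int h^{1+1/\alpha}\Big)^\alpha.$$

Since $\alpha>1$, Jensen's inequality for the probability measure $h\,m$ gives $\int h^{1+1/\alpha}\le\mathsf N(h)^{1/\alpha}$. Hence

$$\mathsf N(P^*h)\le C\,\mathsf N(h)^{1/\alpha}. \tag{8}$$

Because $CB^{1/\alpha}=B$, the convex set of densities with $\mathsf N\le B$ is preserved by $P^*$. It is also preserved by $\Pi$, and it contains $v$ since $\mathsf N(v)\le C\le B$. It therefore contains every $w_t$, and hence $w$.

*Proof of (b).* Write $G=\Pi P^*$ as a $d\times d$ matrix in an orthonormal basis of $L^2(m)$. By (7), its Frobenius norm satisfies $\|G\|_F^2\le C$. Its eigenvalues $\zeta_i$ satisfy $|\zeta_i|\le1$, because $G$ does not increase $L^1$ norms. By Schur's inequality, $\sum_i|\zeta_i|^2\le C$.

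Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $I-\beta G$. From $x\le e^{x-1}$,

$$\prod_{i<d}\sigma_i^2\le\exp\big(\|I-\beta G\|_F^2-d+1\big)\le\exp\big(1-2\beta\operatorname{tr}G+\beta^2C\big).$$

Dividing by $|\det(I-\beta G)|^2$ gives Carleman's inequality,

$$\|(I-\beta G)^{-1}\|^2\le e^{1+\beta^2C}\prod_i\big|(1-\beta\zeta_i)e^{\beta\zeta_i}\big|^{-2}.$$

For $|\zeta|\le1$ we have

$$-\log\big|(1-\beta\zeta)e^{\beta\zeta}\big|\le\sum_{l\ge2}\frac{\beta^l|\zeta|^l}{l}\le|\zeta|^2\Big(\log\frac1{1-\beta}-\beta\Big).$$

Using $\beta\ge1/2$ and the bound $1/(1-\beta)\le4H/3$ from (3), we conclude that

$$\|(I-\beta G)^{-1}\|^2\le e\Big(\frac{e^{-\beta+\beta^2/2}}{1-\beta}\Big)^{2C}\le e\Big(\frac43e^{-3/8}H\Big)^{2C}\le eH^{2C}.$$

The claim follows from $w=(1-\beta)(I-\beta G)^{-1}\Pi v$, together with $1-\beta\le1/H$ and $\int v^2\le C$.

*Proof of (c).* Define an increasing sequence by $T_0=C$ and $T_{t+1}=C(KT_t/\kappa)^{1/\alpha}$. Induction gives $\log T_t\le(t+1)\alpha^{-t}\log(CK/\kappa)$, so $T_K\le T$.

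Let $h_0=w_0$, and let $h_{t+1}$ be $\Pi$ applied to the function

$$s'\mapsto\sum_sm(s)h_t(s)k(s,s')\,\mathbf 1\{k(s,s')\le T_{t+1}\}.$$

Inductively, $0\le h_t\le w_t$, so $\int h_t\le1$ and $h_{t+1}\le T_{t+1}$. Also $h_0\le T_0$. By (7), the mass lost in step $t$ is at most

$$T_t\sum_{s,s'}m(s)m(s')\,k\,\mathbf 1\{k>T_{t+1}\}\le\frac{T_tC^\alpha}{T_{t+1}^\alpha}=\frac\kappa K.$$

Thus $\int(w_t-h_t)\le\kappa$ for $t\le K$. The function $h=(1-\beta)\sum_{t<K}\beta^th_t$ satisfies $h\le\min\{w,T\}$ and $\int(w-h)\le\kappa+\beta^K\le2\kappa$. ∎

### A.5 Completing the proof

Since $\varepsilon/(4H^2)=32\kappa H$, Lemmas A.1 and A.3 reduce the theorem to showing that $\int w\Psi\le32\kappa H$. We use the identity

$$\int w\Psi=\int_0^\infty\Big(\int_{\{w>u\}}\Psi\Big)\,du.$$

Each set $\{w>u\}$ has the form $\{Z\ge z\}$, so Lemma A.2 applies to it. For any $T>0$, inequality (4) shows that the levels $u\le T$ contribute at most

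$$8\kappa H+\frac{2LT}{n\kappa}. \tag{9}$$

**The cases $\alpha\ge1$.** Take $B$ from Lemma A.4 and set $T=BH^{1/\alpha}$. For $j\ge1$ and $u\in(T2^{(j-1)/\alpha},T2^{j/\alpha}]$, apply (5) with index $j$. On this interval $\lambda_j\le2\kappa(u/T)^\alpha$. The first terms of (5) therefore contribute at most

$$12\kappa H^2T^{-\alpha}\int_0^\infty u^\alpha\, m(w>u)\,du=\frac{12\kappa H^2}{(1+\alpha)T^\alpha}\int w^{1+\alpha}\le6\kappa H.$$

The $j$th interval has length at most $T2^{j/\alpha}$. Adding the second terms of (5) and the contribution (9) yields

$$\int w\Psi\le14\kappa H+\frac{2LT\,\Gamma}{n\kappa},\qquad \Gamma=\sum_{j=0}^{j_{\max}}(j+1)2^{-j(1-1/\alpha)}.$$

The right side is at most $30\kappa H$ once $n\ge2^{11}\Gamma\,TH^5L/\varepsilon^2$.

For $\alpha>1$, the inequality $1-2^{-x}\ge x/2$ on $[0,1]$ gives $\Gamma\le4\alpha^2/(\alpha-1)^2$. This proves part (a). For $\alpha=1$, we have $\Gamma\le(j_{\max}+1)^2\le\log_2^2(128H^2/\varepsilon)$ and $T=eCH^{2C-1}$. This proves part (b).

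**The case $\alpha<1$.** Let $T$ be any number with $\int(w-T)_+\le2\kappa$. Since $\Psi\le Z\le2H$, the levels $u>T$ contribute at most $4\kappa H$. In view of (9), it suffices that

$$n\ge2^{11}\,TH^5L/\varepsilon^2. \tag{10}$$

Take $T$ from Lemma A.4(c). As $\varepsilon\to0$ we have $\beta\to\gamma$, so $K=(1+o(1))\log(1/\varepsilon)/\log(1/\gamma)$. Hence $\log T=\varepsilon^{-\theta+o(1)}$, which proves part (c). ∎

### A.6 Proof of Proposition 2.2

(i) The proof of Theorem 2.1(a) uses Assumption 1 only to obtain $\mathsf N(v)\le B$. Inequality (7), and hence (8), also holds with the measure $\underline\mu$ in place of $m$ and the kernel $P(\cdot\mid s,\pi_f(s))$. Starting from $d_0\le C\underline\mu$, iteration and convexity give $\sum_s\nu(s)^{1+\alpha}\underline\mu(s)^{-\alpha}\le B^\alpha$. Since $m\ge\underline\mu$, we get $\mathsf N(v)\le B$.

(ii) Let $T=C\kappa^{-1/\alpha}$. From any state, Markov's inequality shows that a transition has $k>T$ with probability at most $\kappa$. For each $t\ge1$, truncating only the last transition therefore writes $w_t$ as a function bounded by $T$ plus a nonnegative function of mass at most $\kappa$. Also $w_0\le C\le T$. Hence $\int(w-T)_+\le\kappa$, and (10) applies. ∎

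## B Proof of Theorem 2.3

All three lower bounds come from one construction. The reachable states are hidden among decoys, and the decoys cancel the direct evidence about which action is better. The remaining evidence lies at the end of a chain of unreachable states, which we call a funnel.

### B.1 Statement of the general bound

A *funnel* of length $K\ge1$ consists of probabilities $p_1,\dots,p_K\in(0,1]$ and weights $m_1,\dots,m_{K+1}>0$ with $\sum_km_k\le1/8$. Its *cost* and *discount* are

$$\operatorname{cost}=m_1^{-\alpha}+\sum_{k=1}^K\Big(m_k^{1-\alpha}(1-p_k)^{1+\alpha}+\frac{m_k\,p_k^{1+\alpha}}{m_{k+1}^{\alpha}}\Big),\qquad D=\prod_{k=1}^K\frac{\gamma p_k}{1-\gamma+\gamma p_k}.$$

**Proposition B.1.** *Suppose a funnel satisfies $32^\alpha+\operatorname{cost}\le C^\alpha$, and $\varepsilon\le2^{-14}\min\{H,H^2D\}$. Then*

$$n^*_\alpha\ge2^{-31}\,\frac{D^2}{m_{K+1}}\cdot\frac{H^4L}{\varepsilon^2}.$$

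*The hard instances have the properties listed at the end of Theorem 2.3.*

### B.2 Construction

Let $M=|\mathcal F|-1$, let $N$ be a large integer, and put

$$\eta=\frac{32\varepsilon}{H}\le2^{-9},\qquad \tau=\frac{32\eta+64\eta/(\gamma H)}{\gamma HD}\le\frac{6144\,\varepsilon}{H^2D}\le\frac12.$$

The actions are $\pm1$, and the initial state is $s_0$. Rewards and data weights do not depend on the action. They are as follows.

| States | Reward | Weight $\mu(s,a)$ of each pair |
|---|---|---|
| $s_0$ | $0$ | $1/16$ |
| $(i,x)\in\mathcal X=[2N]\times\{0,1\}$ | $x$ | $1/(32N)$ |
| $y_k$ for $1\le k\le K$ | $0$ | $m_k$ |
| $\omega\in\{\pm1\}^M$ (the *cube*) | $0$ | $2^{-M}m_{K+1}$ |
| $\top$ (absorbing) | $1$ | $1/16$ |
| $\bot$ (absorbing) | $0$ | half the remaining mass, at least $1/8$ |

The transitions depend on a hypothesis $j\in\{0,\dots,M\}$ and on a set $I\subset[2N]$ of size $N$. A state $(i,x)$ is *planted* if $i\in I$, and is a *decoy* otherwise.

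**The funnel and the cube.** At $y_k$, action $-1$ leads to $\bot$. Action $+1$ advances with probability $p_k$ and otherwise stays at $y_k$. Advancing leads to $y_{k+1}$ if $k<K$, and to a uniform point of the cube if $k=K$.

At a point $\omega$ of the cube, action $a$ leads to $\top$ with probability $1/2$ if $j=0$, and with probability $1/2+\tau a\omega_j$ if $j\ge1$. Otherwise it leads to $\bot$. Consequently,

$$V^*(y_1)=\gamma HD\big(\tfrac12+\tau\mathbf 1\{j\ge1\}\big).$$

**The exits.** Let $E_{-1}$ be uniform on $\{\top,\bot\}$. Let $E_{+1}$ give probability $1/4$ to $y_1$, probability $p$ to $\top$, and the rest to $\bot$. Here $p\in[1/4,1/2]$ solves $\gamma HD/8+pH=H/2-4\eta$. Neither distribution depends on $j$ or $I$.

**Planted states and decoys.** Define the biases

$$(b_{-1},b_{+1})=\begin{cases}(0,\,-\eta)&\text{if }j=0,\\ (-\eta,\ 4\eta/(\gamma H))&\text{if }j\ge1.\end{cases}$$

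Let $\rho(b)$ be the law of $(i,x)$ when $i$ is uniform on $I$ and $x$ is an independent Bernoulli$(1/2+b)$ bit. Under action $a$, the next state has law

- $\rho(0)$ from $s_0$;
- $\rho(b_a)$ from a planted state;
- $\frac12\rho(-2b_a)+\frac12E_a$ from a decoy.

### B.3 Proof of Proposition B.1

**Realizability.** Let $v=\gamma H(1/2+\max_ab_a)$. Thus $1/2+v$ equals $H/2$ if $j=0$, and $H/2+4\eta$ if $j\ge1$.

The mean of $V^*$ under $E_{-1}$ is $H/2$. Its mean under $E_{+1}$ is $H/2-4\eta$ if $j=0$. By the choice of $\tau$, it is $H/2+4\eta+16\eta/(\gamma H)$ if $j\ge1$. In all four cases,

$$\mathbb E_{E_a}[V^*]=\tfrac12+v+4b_a.$$

We claim that, on all of $\mathcal X$,

$$Q^*((i,x),a)=x+\gamma\big(\tfrac12+b_a+v\big),\qquad V^*(i,x)=x+v.$$

The two formulas are consistent by the definition of $v$. The Bellman equation is immediate at planted states. At decoys it follows from

$$\tfrac12\big(\tfrac12-2b_a+v\big)+\tfrac12\big(\tfrac12+v+4b_a\big)=\tfrac12+b_a+v.$$

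Hence $Q^*$ depends on $j$ but not on $I$. Let $\mathcal F$ consist of these $M+1$ functions.

**Coverage.** Every policy starts at $s_0$ and then remains on planted states. At any time, each planted state has probability at most $1/N$. So Assumption 1 holds with constant $32$.

A transition into $\mathcal X\cup\{\top,\bot\}$ has $W\le32$. A transition from $\mathcal X$ to $y_1$ has $W\le1/m_1$. A self-loop at $y_k$ has data probability $m_k(1-p_k)$ and ratio $W=(1-p_k)/m_k$. An advance from $y_k$ has data probability $m_kp_k$ and ratio $W=p_k/m_{k+1}$. Summing these contributions gives

$$\mathbb E[W^\alpha]\le32^\alpha+\operatorname{cost}\le C^\alpha.$$

**A good policy reveals whether $j=0$.** On $\mathcal X$, the optimal action is $-1$ if $j=0$ and $+1$ otherwise. The action gap is at least $\gamma\eta$. Let $\operatorname{err}_I(\pi)$ be the probability that $\pi$ gives to the wrong action, averaged over the $2N$ planted states. At each time $t\ge1$, each planted state has probability at least $1/(4N)$. Therefore

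$$J^*-J(\pi)\ge\sum_{t\ge1}\gamma^t\cdot\gamma\eta\cdot\frac{\operatorname{err}_I(\pi)}2\ge4\varepsilon\operatorname{err}_I(\pi).$$

So every $\varepsilon$-optimal policy has $\operatorname{err}_I(\pi)\le1/4$.

**Removing the indices.** Define the *skeleton* of a tuple by erasing the index $i$ from each of its states that lies in $\mathcal X$. Given a starting skeleton in $\mathcal X$ and an action $a$, the starting state is planted with probability $1/2$. The next state therefore lies in $\mathcal X$ and has bit $1$ with probability

$$\tfrac12\big(\tfrac12+b_a\big)+\tfrac14\big(\tfrac12-2b_a\big)=\tfrac38.$$

The same holds for bit $0$, and the remaining probability $1/4$ is distributed as $E_a$. Thus the law $\mathbb P_j$ of a skeleton depends on neither $I$ nor $N$. It depends on $j$ only through the transitions that start in the cube.

Suppose a learner succeeds with $n$ samples for every $(j,I)$. Draw $I$ uniformly at random, and let $N\to\infty$ with $n$ fixed. First reveal the skeletons, together with the type (planted or decoy) of each of the at most $2n$ occurrences of a state in $\mathcal X$. This information is independent of $I$. Given this information and $I$, the erased indices are independent, each uniform on $I$ or on its complement.

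These indices are distinct with probability at least $1-2n^2/N$. Conditional on distinctness and on the revealed information, they form a uniformly random list of distinct elements of $[2N]$, because the law of $I$ is permutation invariant. Hence the data can be simulated from the skeletons alone, up to total variation $o(1)$.

Now condition also on the indices and on the learner's randomness. This fixes its output $\hat\pi$. The unseen part of $I$ is a uniformly random subset of the unseen indices, of a fixed size that is at least $N-2n$. By Chebyshev's inequality for sampling without replacement, $\operatorname{err}_I(\hat\pi)$ differs from the corresponding average over all of $\mathcal X$ by $o(1)$ in probability.

This gives a test based on skeletons. Simulate the data, run the learner, and declare $j\ge1$ if the average of $\hat\pi(+1\mid\cdot)$ over $\mathcal X$ exceeds $1/2$. Under each $\mathbb P_j^{\otimes n}$, this test errs with probability at most $\delta+o(1)$.

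**The testing bound.** For $j\ge1$, let $\ell_j=d\mathbb P_j/d\mathbb P_0$. On a transition that starts in the cube, $\ell_j=1\pm2\tau a\omega_j$, with the plus sign if the next state is $\top$. On all other transitions, $\ell_j=1$. The cube has data probability $2m_{K+1}$, so

$$\mathbb E_0[\ell_j\ell_{j'}]=1+8m_{K+1}\tau^2\,\mathbf 1\{j=j'\}.$$

Let $\bar\ell$ be the likelihood ratio of $M^{-1}\sum_{j\ge1}\mathbb P_j^{\otimes n}$ with respect to $\mathbb P_0^{\otimes n}$. Then

$$\mathbb E_0[\bar\ell^{\,2}]=1+\frac{(1+8m_{K+1}\tau^2)^n-1}{M}.$$

Any test $\phi\in[0,1]$ satisfies $(\mathbb E_0[\bar\ell\phi])^2\le\mathbb E_0[\bar\ell^{\,2}]\,\mathbb E_0[\phi]$. Applying this to the test above and letting $N\to\infty$ gives

$$\mathbb E_0[\bar\ell^{\,2}]\ge\frac{(1-\delta)^2}{\delta}\ge1+\frac1{4\delta}.$$

Put $u=M/(4\delta)\ge1$. Since $e^L\le32u\le(1+u)^5$, we obtain

$$8m_{K+1}\tau^2n\ge\log(1+u)\ge L/5.$$

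The proposition follows from $\tau\le6144\,\varepsilon/(H^2D)$ and $40\cdot6144^2<2^{31}$. ∎

### B.4 Choosing the funnel

It remains to apply Proposition B.1 in each regime.

**Part (a): $\alpha>1$.** The funnel narrows quickly to the critical weight and then has one slow step. Let $\bar C=C/8$ and $K=\lceil\log_\alpha\log C\rceil$. Set $p_k=1$ for $k<K$, and $p_K=1/H$. With $m_0=1$, define the weights by

$$\frac{m_{k-1}}{m_k^{\alpha}}=2^{k-K}\bar C^\alpha\quad(1\le k\le K),\qquad m_{K+1}=m_KH^{-1-1/\alpha}.$$

For $C\ge C_\alpha$ we have $(K+1)2^K/\bar C\le1/8$. Induction gives $m_k\le2^K/\bar C$ for $k\ge1$, so the weights sum to at most $1/8$.

Solving the recursion gives

$$\log\frac1{m_K}=\sum_{i=0}^{K-1}\alpha^{-i}\Big(\log\bar C-\frac{i\log2}{\alpha}\Big).$$

Since $\alpha^K\ge\log C$, it follows that

$$\frac{\alpha}{\alpha-1}\log\bar C-\frac{\alpha}{\alpha-1}-\frac{\log2}{(\alpha-1)^2}\ \le\ \log\frac1{m_K}\ \le\ \frac{\alpha}{\alpha-1}\log\bar C. \tag{11}$$

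The entrance and the first $K-1$ steps cost at most $2\bar C^\alpha$ in total. By (11), the self-loop at $y_K$ and the last advance each cost at most $m_K^{1-\alpha}\le\bar C^\alpha$. Hence $32^\alpha+\operatorname{cost}\le32^\alpha+4\bar C^\alpha\le C^\alpha$ for $C\ge64$.

The discount satisfies $D=\gamma^K/(1+\gamma)\ge\frac12\cdot4^{-K/H}$. This is bounded below in terms of $\alpha$ alone, because $H\ge\max\{2,\log\log C\}$. By (11), $1/m_{K+1}\ge c_\alpha C^{\alpha/(\alpha-1)}H^{1+1/\alpha}$. Proposition B.1 gives the claim.

**Part (b): $\alpha=1$.** Now every step is slow. Take

$$K=\lfloor C\rfloor-49,\qquad p_k=\frac CH,\qquad m_k=\frac1{16}\Big(\frac{C^3}{H^2}\Big)^{k-1}.$$

Since $H\ge C^2$, the weights sum to at most $1/8$. The entrance costs $16$, and each step costs at most $1+1/C$. Thus $32+\operatorname{cost}\le49+K\le C$. Moreover,

$$D=\Big(1+\frac1{\gamma C}\Big)^{-K}\ge e^{-2},\qquad \frac1{m_{K+1}}\ge\Big(\frac{H^2}{C^3}\Big)^{C-50}.$$

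Proposition B.1 gives the claim.

**Part (c): $\alpha<1$.** Take $p_k=1$ and $m_k=\exp(-\alpha^{-k}-2k)$. These weights sum to less than $1/8$. For every length $K$,

$$\operatorname{cost}\le e^{1+2\alpha}+\sum_{k\ge1}e^{2\alpha-2(1-\alpha)k}<\infty.$$

So the cost condition holds for all $K$ once $C\ge C_\alpha$.

Suppose $\varepsilon\le2^{-14}H$, and let $K$ be the largest integer with $\gamma^K\ge2^{14}\varepsilon/H^2$. Then $K\ge1$, and $D=\gamma^K$ meets the accuracy condition of Proposition B.1. By maximality of $K$,

$$\alpha^{-(K+1)}=\big(\gamma^{-(K+1)}\big)^\theta\ge\big(2^{-14}H^2/\varepsilon\big)^\theta.$$

Since $D^2H^4/\varepsilon^2\ge2^{28}$, Proposition B.1 gives

$$n^*_\alpha\ge\frac{L}{8\,m_{K+1}}\ge\frac L8\exp\Big(\big(2^{-14}H^2/\varepsilon\big)^\theta\Big).$$

This completes the proof of Theorem 2.3. ∎
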